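# The Exact Price of Edge Privacy for Community Detection in General Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact community recovery asks for the hidden partition of a graph drawn from a stochastic block model (SBM). Seif, Nguyen, Vullikanti and Tandon gave sufficient conditions for this task in the symmetric SBM under $(\epsilon,\delta)$-edge differential privacy (DP), using superpolynomial-time mechanisms. We determine the sharp threshold for the *general* SBM of logarithmic degree, with any fixed number of communities, arbitrary proportions and an arbitrary positive connectivity matrix. The result covers pure DP and every $\delta=n^{-t}$.

The critical budget $\epsilon^*(t)$ is given by $\ell_1$ distances between level sets of Poisson rate functions. Below it, every private estimator fails with probability tending to one. Above it, a single mechanism that does not know the model parameters succeeds in every model strictly above the non-private threshold. This mechanism runs in polynomial time on every graph, even under pure DP. For $\delta=n^{-t}$, a variant runs in near-linear time with high probability.

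## 1. Introduction

The SBM is the standard model in which the limits of community detection can be computed. In its symmetric form, there are $r$ equal communities, and edges have probability $a\log n/n$ inside a community and $b\log n/n$ across, with $a>b>0$. The threshold for exact recovery is $\kappa=1$, where $\kappa=(\sqrt a-\sqrt b)^2/r$. Abbe and Sandon [1] found the threshold for general SBMs, in which the Chernoff–Hellinger divergence $D_+$ replaces $\kappa$.

When edges record sensitive relationships, the published partition should reveal little about any one of them. Seif et al. [2] showed that a constant privacy budget can suffice for exact recovery. For two communities and $\delta=n^{-t}$, their main theorem requires $\epsilon>(t+1)/(2(\kappa-1))$. They asked for converse results and for efficient algorithms. We answer both questions in the general model.

| Reference | Model | $\delta$ | Condition | Time |
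|---|---|---|---|---|
| [2, Thms. 3.3, 3.4] | symmetric | $n^{-t}$ | sufficient | exponential |
| [2, Thm. 3.5] | symmetric | $n^{-t}$ | sufficient, $\kappa>2$ | $n^{O(\log n)}$ |
| [3] | symmetric, $r=2$ | $0$ | tight up to constants | exponential |
| [3], [4] | special families | $n^{-t}$ | sufficient | polynomial |
| [5] | $r=2$ | $n^{-t}$ | degree $\Omega(\log^{3/2}n)$ | near-linear |
| **Thms. 3.2, 3.3** | **general** | $0$ or $n^{-t}$ | **sharp** | **polynomial, worst case** |
| **Thm. 3.4** | **general** | $n^{-t}$ | **sharp** | **near-linear w.h.p.** |

*Table 1: Exact recovery under edge DP with constant $\epsilon$.*

### 1.1 Contributions

*1. A private threshold for general SBMs.* We give a formula for $\epsilon^*(t)$ and prove a strong converse. The formula shows exactly how much approximate DP helps. In particular, $\delta\le 1/n$ gives no advantage over pure DP.

*2. An efficient, parameter-free optimal mechanism.* Our mechanism needs only $r$, $\epsilon$ and $t$. Its privacy and its polynomial running time hold on all inputs.

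*3. Near-linear time.* For $\delta=n^{-t}$, the threshold is attained with $n\operatorname{polylog}n$ operations, with high probability.

*Comparison with the stability mechanisms.* In the symmetric model, our recovery region contains those of [2, Theorems 3.3–3.5]. The budgets required there diverge as $\kappa\downarrow1$, or already as $\kappa\downarrow2$. Ours stays below $\frac12\log(a/b)$.

### 1.2 Related Work

Chen et al. [3] gave the first polynomial-time $(\epsilon,\delta)$-DP algorithm for exact recovery with constant $\epsilon$. They also proved a pure-DP packing bound that is tight up to constants, and left open the gap between upper and lower bounds for approximate DP. Nguyen and Vullikanti [4] gave polynomial-time algorithms for asymmetric and censored models and for models with outliers, under conditions that match the non-private ones as $\epsilon\to\infty$. Cohen-Addad et al. [5] reached near-linear time at degree $\Omega(\log^{3/2}n)$. Chen, Sridharan and Steurer [6] obtained polynomial-time pure-DP weak and almost exact recovery for two communities.

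The closest algorithmic precedent is the work of Marchis, Klopp, Loh and Zadik [7] on node privacy. They sample an exponential mechanism by rejection from a product distribution centred at a non-private estimate, and use brute force if a certificate fails. We also use rejection from a product distribution. Our proposal preserves the sharp constant and is valid on every graph.

Several other ideas are borrowed. Degree profiles come from [1]. Scoring an output by a distance between datasets underlies the inverse sensitivity mechanism [8] and its convex versions [9]. Our typical sets play the role of the concentrated graphs of [2]. We also use packing arguments [3, 10], sample-and-aggregate [11], the exponential mechanism [12], and $k$-means rounding [13].

## 2. Problem Statement & Preliminaries

Write $\ell=\log n$. Fix $r\ge2$, a probability vector $\pi$ and a symmetric $r\times r$ matrix $Q$, both with positive entries. The labeling $\sigma^*\in[r]^n$ is uniform among those with class sizes $n_k=\pi_kn+O(n/\ell)$, where the $n_k$ are given. The adjacency matrix has independent entries
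$$A_{uv}\sim\operatorname{Bern}\big(Q_{\sigma^*_u\sigma^*_v}\ell/n\big),\qquad u<v.$$
This includes the balanced model of [2]. By conditioning on the sizes, our results also cover i.i.d. labels.

**Definition 2.1 (Exact recovery).** An estimator achieves exact recovery if it outputs the partition induced by $\sigma^*$ with probability $1-o(1)$.

**Definition 2.2 (Edge DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP if
$$\Pr(\mathcal M(A)\in F)\le e^\epsilon\Pr(\mathcal M(A')\in F)+\delta$$
for all sets $F$ of outputs and all graphs $A,A'$ differing in one edge.

Throughout, $\epsilon>0$ and $t\in(0,\infty]$ are fixed and $\delta=n^{-t}$. The case $t=\infty$ is pure DP.

Let $\mathcal W$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. Put $|W-W'|_1=\sum_{u<v}|W_{uv}-W'_{uv}|$ and $W(S,T)=\sum_{u\in S,v\in T}W_{uv}$. The *profile* of a vertex $v$ is
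$$x_v(W,\sigma)=\big(W(v,\sigma^{-1}(k))/\ell\big)_{k\in[r]}.$$
Distances in $\mathbb R^r$ are $\ell_1$ distances. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

### 2.1 Prior results on exact recovery without privacy

Let $\mu_{ik}=\pi_kQ_{ik}$. For $x\in\mathbb R_+^r$, define
$$I_i(x)=\sum_k\Big(x_k\log\frac{x_k}{\mu_{ik}}-x_k+\mu_{ik}\Big),\qquad K_i(c)=\{x:I_i(x)\le c\}.$$
The expected number of vertices in community $i$ with profile near $x$ is about $n^{1-I_i(x)}$. Set
$$D_+=\min_{i\ne j}\max_{s\in[0,1]}\sum_k\big(s\mu_{ik}+(1-s)\mu_{jk}-\mu_{ik}^s\mu_{jk}^{1-s}\big).$$
Exact recovery is possible if $D_+>1$ and impossible if $D_+<1$ [1].

The sum above equals $\min_x\,(sI_i(x)+(1-s)I_j(x))$. By the minimax theorem, $D_+>1$ holds exactly when the compact convex sets $K_i(1)$ are pairwise disjoint.

## 3. Main Results & Discussions

### 3.1 The Private Recovery Threshold

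**Definition 3.1 (Critical budget).** With the convention $h/0=\infty$, let
$$\Delta(h)=\min_{i\ne j}\operatorname{dist}\big(K_i(1-h),K_j(1)\big),\qquad \epsilon^*(t)=\sup_{0<h\le\min\{t,1\}}\frac{h}{\Delta(h)}.$$

**Theorem 3.2 (Converse).** *If $\epsilon<\epsilon^*(t)$, every $(\epsilon,n^{-t})$-edge DP estimator outputs the true partition with probability $o(1)$. This holds even if it knows $\pi$, $Q$ and the class sizes.*

**Theorem 3.3 (Achievability).** *The mechanism $\mathcal M_{\rm Typical}$ of Algorithm 1 depends only on $(r,\epsilon,t)$. It is $(\epsilon,n^{-t})$-edge DP and runs in polynomial time on every graph. It achieves exact recovery for every $(\pi,Q)$ with $D_+>1$ and $\epsilon>\epsilon^*(t)$.*

Two consequences stand out.

1. We have $\epsilon^*(t)=\epsilon^*(\infty)$ for all $t\ge1$. Thus the choice $\delta=n^{-2}$ featured in [2] has the same threshold as pure DP.
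2. If $D_+>1$, then $\epsilon^*(t)\le\max_{i,j,k}|\log(Q_{jk}/Q_{ik})|$. Indeed, $I_i-I_j$ is affine with gradient $(\log(Q_{jk}/Q_{ik}))_k$. It is below $-h$ on $K_i(1-h)$ and positive on $K_j(1)$. So a bounded budget suffices arbitrarily close to the non-private threshold.

*Main idea of the converse.* Some vertex of community $j$ has a profile near any given point of $K_j(1)$. After about $\Delta(h)\ell$ edge changes, it is indistinguishable from $n^h$ vertices of community $i$. No estimator can then identify it with probability much above $n^{-h}$. If $h\le t$, group privacy forces $\epsilon\Delta(h)\ge h$.

### 3.2 The Typical-Set Mechanism

Set
$$\eta=\frac1{\log\ell},\quad \lambda=\ell^{2/3},\quad \epsilon_1=\epsilon-3\eta,\quad R=\frac{t+\eta}{\epsilon_1},\quad \phi(s)=\epsilon_1s+\frac{(s-R)_+}{\eta}.$$
For pure DP, $R=\infty$.

**Templates.** A *template* is a pair $(\hat\pi,\hat Q)$ with $\hat\pi\in[\eta,1]^r$ and symmetric $\hat Q\in[\eta,1/\eta]^{r\times r}$, whose entries are multiples of $1/\lceil\ell\rceil$. Any two entries of $\hat\pi$ must be equal or differ by at least $\eta$, and likewise for $\hat Q$.

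Define $\hat I_i$ as in Section 2.1 from $\hat\mu_{ik}=\hat\pi_k\hat Q_{ik}$. Put $\hat K_i=\{\hat I_i\le1+\eta\}$ and $\rho_j(x)=\operatorname{dist}(x,\hat K_j)$. The template is *admissible* if
$$\hat I_i(x)+\phi(\rho_j(x))\ge1+5\eta\qquad\text{for all }i\ne j,\ x\in\hat K_i.\tag{1}$$

**Weights.** Given a template, let $M_\sigma=(\ell/n)(\hat Q_{\sigma_u\sigma_v})_{u,v}$. The *typical set* of $\sigma$ is the convex set
$$\mathcal K_\sigma=\Big\{W\in\mathcal W:\ \|W-M_\sigma\|\le\lambda,\ \ \sum_v n^{\hat I_{\sigma_v}(x_v(W,\sigma))}\le n^{1+\eta}\Big\}.$$
The second constraint implies $x_v(W,\sigma)\in\hat K_{\sigma_v}$ for every $v$.

If all class proportions of $\sigma$ are within $\eta^4$ of $\hat\pi$, let $d_A(\sigma)=\min_{W\in\mathcal K_\sigma}|A-W|_1$. Otherwise let $d_A(\sigma)=\infty$. Define
$$f(d)=\exp\big(-\max\{\eta d,\ (\epsilon_1+\eta)(d-\sqrt\ell)\}\big),$$
$$w_A(\sigma)=f(d_A(\sigma))\cdot\mathbf 1\{\rho_{\sigma_v}(x_v(A,\sigma))\le R\text{ for all }v\}.$$
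Let $\Gamma$ be the group of label permutations preserving $\hat\pi$ and $\hat Q$. Both $d_A$ and $w_A$ are constant on each $\Gamma$-orbit $[\sigma]$, and an orbit determines a partition.

> **Algorithm 1: $\mathcal M_{\rm Typical}(A)$**
>
> 1. Give each vertex pair one of $J=\lceil\ell^{1/10}\rceil$ colours, independently and uniformly. Estimate $(\pi,Q)$ separately from each colour (Appendix B.4).
> 2. Score each admissible template by the number of estimates within $\ell^{-3/8}$ of it, entrywise and up to relabeling. Select one with probability proportional to $\exp(\eta\cdot\text{score}/2)$.
> 3. Output each orbit $[\sigma]$ with probability $(1-\sqrt\eta)\,w_A(\sigma)$. With the remaining probability, output $\perp$.

The mechanism also outputs $\perp$ if no template is admissible, or if $n$ is below a constant depending on $(r,\epsilon,t)$.

*Main ideas in the proof of Theorem 3.3.* The usual analyses lose a factor of two in $\epsilon$: an edge enters two profiles, and an exponential mechanism must be normalized. The distance $d_A$ charges each edge once, and Step 3 does not normalize. We must therefore show, for every graph, that the weights sum to at most $1+o(1)$ and that their sum barely changes with an edge. We do so by dominating all weights but one by an explicit distribution. That distribution also gives a polynomial-time sampler.

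### 3.3 Near-Linear Time

On SBM inputs, the convex programs can usually be skipped.

**Theorem 3.4.** *For $t<\infty$, a variant of $\mathcal M_{\rm Typical}$ has all the properties in Theorem 3.3. If $D_+>1$ and $\epsilon>\epsilon^*(t)$, then with probability $1-o(1)$ it stops after $n\operatorname{polylog}n$ arithmetic operations, given adjacency lists.*

As in Definition 2.2, privacy concerns the output and not the running time.

### 3.4 Comparison in the Symmetric Model

Let $\beta_0=\frac12\log(a/b)$ and
$$\Lambda(\beta)=\frac{(1-e^{-\beta})(a-be^\beta)}r,\qquad \psi(c)=\sup_{\beta>0}\frac{\Lambda(\beta)-c}{\beta}.$$

**Corollary 3.5.** *In the symmetric model with $\kappa>1$, we have $\Delta(h)=\psi(1-h)+\psi(1)$. The value $\epsilon^*(\infty)$ is the unique root in $(0,\beta_0)$ of $\Lambda(\epsilon)+\epsilon\psi(1)=1$. Moreover,*
$$\epsilon^*(t)\le\frac{1+\min\{t,1\}}{2(\kappa-1)}.\tag{2}$$

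Each of [2, Theorems 3.3–3.5] requires at least $\kappa>1+(t+1)/(2\epsilon)$. By (2), Theorem 3.3 above applies whenever any of them does.

## 4. Numerical Illustration

The following values are obtained by evaluating the formulas at $r=2$, $a=9$, $b=1$.

| $\delta$ | Budget required in [2] | $\epsilon^*(t)$ |
|---|---|---|
| $n^{-1/2}$ | $0.75$ (Thm. 3.3 there) | $0.17$ |
| $n^{-2}$ | $1.50$ (Thm. 3.3 there) | $0.22$ |
| $0$ | $2.41$ (Thm. 3.7 there) | $0.22$ |

## 5. Conclusion

We found the edge-DP threshold for exact recovery in general SBMs. Neither polynomial running time nor ignorance of $(\pi,Q)$ raises it. The boundary cases $\epsilon=\epsilon^*(t)$ and $D_+=1$ are not settled here. The guarantees are asymptotic, and the error terms decay slowly. Other open problems are (a) near-linear time under pure DP, (b) a growing number of communities, and (c) a practical mechanism attaining the threshold.

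# Appendix

## A. Proof of Theorem 3.2 (Converse)

Choose $0<h\le\min\{t,1\}$, $i\ne j$, $x\in K_i(1-h)$ and $y\in K_j(1)$ with $\epsilon|x-y|_1<h$. Moving $y$ slightly towards $\mu_j$, we may assume $I_j(y)<1$.

Let $X_v$ be the vector of neighbour counts of $v$ in the $r$ classes. By Stirling's formula, for fixed $z\in\mathbb R_+^r$,
$$\Pr(X_v=\lfloor\ell z\rfloor\mid\sigma^*_v=k)=n^{-I_k(z)+o(1)}.\tag{3}$$
This remains true if the class sizes change by one.

For $z\in\{x,y\}$, consider the following experiment. Draw $\sigma^*$, draw a uniform vertex $V$ of class $j$, and draw $A$ conditioned on $X_V=\lfloor\ell z\rfloor$. Let $P_z$ be the probability that the estimator outputs the partition of $\sigma^*$.

**Step 1: reduction to $P_y$.** Let $Y$ count the vertices of class $j$ with $X_v=\lfloor\ell y\rfloor$. By (3), $\mathbb EY\to\infty$.

For $u\neq v$ in class $j$, the vectors $X_u,X_v$ are independent given $A_{uv}$. Let $p_e=\Pr(X_v=\lfloor\ell y\rfloor\mid A_{uv}=e)$. Then $p_1/p_0$ is a ratio of consecutive binomial probabilities, and is $O(1)$. Since $\Pr(A_{uv}=1)=o(1)$, the one-vertex and two-vertex probabilities are $(1+o(1))p_0$ and $(1+o(1))p_0^2$.

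Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with probability $1-o(1)$. Hence
$$\Pr(\text{success})\le o(1)+\frac{2\,\mathbb E[Y\mathbf 1_{\rm success}]}{\mathbb EY}=o(1)+2P_y.$$

**Step 2: group privacy.** In both experiments, the neighbours of $V$ in each class form a uniform subset of the prescribed size. Choose these subsets nested, and keep all other edges equal. The two graphs then differ in $d=\ell|x-y|_1+O(1)$ edges. Applying Definition 2.2 $d$ times gives
$$P_y\le e^{\epsilon d}(P_x+d\delta).$$

**Step 3: bounding $P_x$.** In experiment $x$, relabel $V$ as $i$ and call the result $\sigma'$. Then $\sigma'$ is uniform given its class sizes, and $V$ is uniform in its class $i$. The graph follows the SBM for $\sigma'$, conditioned on $X_V=\lfloor\ell x\rfloor$. By (3), this conditioning event has probability $p'\ge n^{h-1-o(1)}$.

Success means outputting $\sigma'$ with $V$ moved to class $j$. For fixed $\sigma'$, the $n_i+1$ choices of $V$ give distinct partitions. Without the conditioning, the graph is independent of $V$ given $\sigma'$, so success has probability at most $1/(n_i+1)$. Therefore
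$$P_x\le\frac1{(n_i+1)p'}\le n^{-h+o(1)}.$$

Since $\delta\le n^{-h}$, we conclude that $\Pr(\text{success})\le o(1)+n^{\epsilon|x-y|_1-h+o(1)}=o(1)$. ∎

## B. Proof of Theorem 3.3 (Guarantees for $\mathcal M_{\rm Typical}$)

Write $X\lesssim Y$ if $X\le\eta^{-C}Y$ for a constant $C$. Every positive power of $\ell$ eventually exceeds every power of $1/\eta$. In B.1–B.3, the constants and the required size of $n$ depend only on $(r,\epsilon,t)$. In particular, they do not depend on the graph or the template. Numerical precision is treated in B.5.

The function $\log f$ is $(\epsilon-2\eta)$-Lipschitz, and
$$f(d)\le e^{\epsilon\sqrt\ell-\eta d-\epsilon_1d}.\tag{4}$$
The function $f$ itself is $\eta$-Lipschitz. Indeed, its second branch is active only for $d>\sqrt\ell$, where $|f'|\le\epsilon e^{-\eta\sqrt\ell}\le\eta$.

For an admissible template, (1) gives $\phi(\rho_j(x))\ge4\eta$ on $\hat K_i$. Hence
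$$\operatorname{dist}(\hat K_i,\hat K_j)\ge\min\{R,4\eta/\epsilon\}\ge\eta^2\qquad(i\neq j).\tag{5}$$
So the rows of $\hat Q$ are distinct, and any two differ by at least $\eta$ in some entry.

### B.1 Rounding

The following is a form of the $k$-means argument in [13].

**Lemma B.1.** *Let all $r$ classes of $\sigma$ have size at least $\eta n/2$. Let $M=(\ell/n)(H_{\sigma_u\sigma_v})$, where any two rows of $H$ differ by at least $\eta$ in some entry. Let $\xi\le\ell^{-1/6}$.*

*(a) Suppose $\tau\in[r]^n$, row $v$ of a matrix $C$ depends only on $\tau_v$, and $\|C-M\|_F\lesssim\xi\ell$. Then, for some permutation $g$, the labelings $\tau$ and $g\circ\sigma$ differ on $\lesssim\xi^2n$ vertices.*

*(b) Given $L$ with $\|L-M\|_F\lesssim\xi\ell$, such a $\tau$ can be found in polynomial time.*

*Proof.* (a) Distinct rows of $M$ are at Euclidean distance at least $2\omega:=(\ell/n)\eta\sqrt{\eta n/2}$. Call $v$ good if $\|C_v-M_v\|_2<\omega$. All but $\lesssim\xi^2n$ vertices are good, so every class has a good vertex. Good vertices in different classes have different $\tau$-labels. As there are only $r$ labels, the good vertices of each class share one label.

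(b) Try every $r$-tuple of rows of $L$ as centres. Form $C$ by replacing each row with its nearest centre, and keep the tuple minimizing $\|C-L\|_F$. Taking the most accurate row from each class shows that this minimum is at most $2\|L-M\|_F$. So $\|C-M\|_F\le3\|L-M\|_F$. ∎

### B.2 Dominating the weights on every graph

**Lemma B.2.** *Given any graph $A$ and any admissible template, one can compute in polynomial time a labeling $\hat\sigma$ and a product distribution $\nu_1$ on $[r]^n$ with the following properties. Let $\nu$ be the equal mixture of $\nu_1$ and the uniform distribution.*

*(a) If $[\sigma]\ne[\hat\sigma]$, then $w_A(\sigma)\le2e^{-\sqrt\ell}\,\nu([\sigma])$.*

*(b) If $t<\infty$, then for every vertex $v_0$, the orbits with $\rho_{\sigma_{v_0}}(x_{v_0}(A,\sigma))\ge R-2/\ell$ have total weight at most $n^{-t-\eta/2}$.*

*Proof.* Call $\sigma$ *near* if $d_A(\sigma)\le n\sqrt\ell$. Every other labeling has weight at most $e^{-\eta n\sqrt\ell}\le e^{-n}r^{-n}$. Such labelings satisfy (a), and contribute at most $e^{-n}$ to (b). If no labeling is near, any $\hat\sigma$ and $\nu_1$ work, and undefined choices below may be made arbitrarily.

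Otherwise, let $\sigma^\circ$ minimize $d_A$, with value $d_0\le n\sqrt\ell$ attained at $W^\circ\in\mathcal K_{\sigma^\circ}$. These objects are used only in the analysis. Put
$$\gamma=\ell^{-1/8},\qquad m=n\ell^{-1/4},\qquad x_v^\circ=x_v(W^\circ,\sigma^\circ).$$

**Step 1: a coarse labeling.** Let $\mathcal C$ be the convex set of pairs $(W,L)$, with $W\in\mathcal W$ and $L$ symmetric, such that
$$\|W-L\|\le\lambda,\qquad\max_{u,v}|L_{uv}|\le\frac{\ell}{\eta n},\qquad\|L\|_*\le\frac{r\ell}\eta.$$
It contains $(W,M_\sigma)$ whenever $W\in\mathcal K_\sigma$. Minimizing $|A-W|_1$ over $\mathcal C$ to accuracy one gives $(\tilde W,\tilde L)\in\mathcal C$ with $|A-\tilde W|_1\le d_0+1$.

Every $(W,L)\in\mathcal C$ satisfies
$$W(S,T)\le\lambda\sqrt{|S||T|}+\frac{\ell|S||T|}{\eta n}.\tag{6}$$
Now take two members of $\mathcal C$ with $|W-W'|_1\le3n\sqrt\ell$. Write $L-L'=(L-W)+(W-W')+(W'-L')$ and take the inner product with $L-L'$. This gives
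$$\|L-L'\|_F^2\le2\lambda\|L-L'\|_*+2|W-W'|_1\max_{u,v}|L_{uv}-L'_{uv}|\lesssim\ell^{5/3}.\tag{7}$$

*Claim.* Suppose the class proportions of $\tau$ are within $\eta/3$ of $\hat\pi$, and $\|M_\tau-M_{\sigma^\circ}\|_F\lesssim\ell^{5/6}$. Then $\tau$ is within Hamming distance $m$ of $g\circ\sigma^\circ$ for some $g\in\Gamma$.

To see this, apply Lemma B.1(a) to get a permutation $g$ with $\lesssim n\ell^{-1/3}$ disagreements. Each class contains at least $\eta n/3$ agreeing vertices. Restricting the Frobenius norm to them gives $|\hat Q_{g(i)g(j)}-\hat Q_{ij}|\lesssim\ell^{-1/6}$. Comparing class sizes gives $|\hat\pi_{g(i)}-\hat\pi_i|<\eta$. Template entries closer than $\eta$ are equal, so $g\in\Gamma$. This proves the claim.

By (7), Lemma B.1(b) applies to $\tilde L$ with $M=M_{\sigma^\circ}$. Among the relabelings of its output whose proportions are within $\eta/3$ of $\hat\pi$, choose $\tau$ minimizing $\|\tilde L-M_\tau\|_F$. One eligible relabeling differs from $\sigma^\circ$ on $\lesssim n\ell^{-1/3}$ vertices, so the minimum is $\lesssim\ell^{5/6}$.

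The claim therefore applies to $\tau$. Replacing $\sigma^\circ$ by a member of its orbit, we may assume that $\tau$ is within distance $m$ of $\sigma^\circ$. By (7) and the claim, every near orbit also has a representative within distance $m$ of $\sigma^\circ$.

**Step 2: refinement.** Repeat $\lceil2\ell\rceil$ times the simultaneous update
$$\tau_v\leftarrow\arg\min_j\rho_j(x_v(A,\tau)),\tag{8}$$
and call the result $\hat\sigma$. Define
$$B^\circ=\Big\{v:\sum_u|A_{vu}-W^\circ_{vu}|>\gamma\ell\Big\},\qquad\tilde B=\Big\{v:\sum_u|A_{vu}-\tilde W_{vu}|>\gamma\ell\Big\}.$$
Then $|B^\circ|\le2d_0/(\gamma\ell)\le m/2$. Also $|\tilde B|\le4d_0/(\gamma\ell)$, since $\tilde B$ is empty when $d_0<1$.

For a set $E$ with $|E|\le m$, let $N(E)=\{v:W^\circ(v,E)>\gamma\ell\}$. By (6),
$$\ell^{7/8}|N(E)|\le\ell^{2/3}\sqrt{|N(E)||E|}+\ell^{3/4}|N(E)|/\eta,$$
so $|N(E)|\le|E|/2$. If $E=\{v:\tau_v\ne\sigma_v^\circ\}$ and $v\notin B^\circ\cup N(E)$, then
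$$|x_v(A,\tau)-x_v^\circ|_1\le3\gamma.\tag{9}$$
By (5), the update gives such a vertex the label $\sigma_v^\circ$.

Each round therefore turns $|E|$ errors into at most $|B^\circ|+|E|/2\le m$ errors. The final error set $E$ has size at most $2|B^\circ|$. For this set, $B=B^\circ\cup\tilde B\cup E\cup N(E)$ satisfies
$$|B|\le12\,d_0\,\ell^{-7/8}.\tag{10}$$

**Step 3: the product distribution.** Let $z_v=x_v(A,\hat\sigma)$. Put $c_v(j)=0$ for $v\in\tilde B$, and $c_v(j)=(\phi(\rho_j(z_v))-\eta)_+$ otherwise. Define
$$q_v(\hat\sigma_v)=1,\qquad q_v(j)=\exp\big(2\ell^{4/5}-\ell c_v(j)\big)\quad(j\ne\hat\sigma_v),$$
$$U=\prod_v\sum_jq_v(j),\qquad\nu_1(\sigma)=\frac1U\prod_vq_v(\sigma_v).$$
Each $v\in B$ contributes a factor of at most $re^{2\ell^{4/5}}$ to $U$. By (10), these factors multiply to at most $e^{\eta d_0}$.

For $v\notin B$, we have $\hat\sigma_v=\sigma_v^\circ$. Since $\phi$ is $(2/\eta)$-Lipschitz, (1) and (9) give
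$$q_v(j)\le n^{\hat I_{\sigma^\circ_v}(x_v^\circ)-1-3\eta}\qquad(j\ne\hat\sigma_v).$$
Because $W^\circ\in\mathcal K_{\sigma^\circ}$, these terms sum over $v\notin B$ and $j\neq\hat\sigma_v$ to at most $rn^{-2\eta}=o(1)$. Thus
$$U\le2e^{\eta d_0}.\tag{11}$$

**Step 4: charging each edge once.** Take a near orbit of positive weight, with a representative $\sigma$ within distance $m$ of $\sigma^\circ$. Let $W\in\mathcal K_\sigma$ attain $d_A(\sigma)$. Let $V_0$ be either $\emptyset$ or $\{v_0\}$, and put
$$S=\{v\notin V_0:\sigma_v\ne\hat\sigma_v\},\qquad T=S\cup V_0.$$
Then $|T|\le3m$. For $v\in S$, define
$$\alpha_v=\frac1\ell\sum_{u\notin T}|A_{vu}-W_{vu}|,\qquad\zeta_v=\frac{\tilde W(v,T)+W(v,T)}\ell.$$

Suppose $v\in S\setminus\tilde B$. Then $A(v,T)\le\tilde W(v,T)+\gamma\ell$. As $\sigma$ and $\hat\sigma$ agree outside $T$,
$$|z_v-x_v(W,\sigma)|_1\le\alpha_v+\zeta_v+\gamma,\qquad|z_v-x_v(A,\sigma)|_1\le2(\zeta_v+\gamma).$$
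The first inequality gives $\rho_{\sigma_v}(z_v)\le\alpha_v+\zeta_v+\gamma$. Since $w_A(\sigma)>0$, the second gives $(\rho_{\sigma_v}(z_v)-R)_+\le2(\zeta_v+\gamma)$. Using $\epsilon_1\le1/\eta$ and $3\gamma/\eta\le\eta$, we obtain
$$c_v(\sigma_v)\le\epsilon_1\alpha_v+3\zeta_v/\eta.\tag{12}$$
This holds trivially for $v\in S\cap\tilde B$.

The pairs counted by the different $\alpha_v$ are distinct, and none meets $V_0$. Put $\rho^0=\sum_{v\in V_0}\rho_{\sigma_v}(x_v(A,\sigma))$. The pairs meeting $V_0$ contribute at least $\ell\rho^0$ to $|A-W|_1$. Therefore
$$d_A(\sigma)\ge\ell\rho^0+\ell\sum_{v\in S}\alpha_v.\tag{13}$$

If $S\ne\emptyset$, then $|T|\le2|S|$, and (6) gives $\ell\sum_{v\in S}\zeta_v\lesssim\ell^{3/4}|S|$. So in all cases $(3\ell/\eta)\sum_{v\in S}\zeta_v\le\ell^{4/5}|S|$. Together with (12) and (13), this gives
$$e^{-\epsilon_1d_A(\sigma)}\le n^{-\epsilon_1\rho^0}e^{-\ell^{4/5}|S|}\prod_{v\notin V_0}q_v(\sigma_v).$$
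By (4), (11) and $d_A(\sigma)\ge d_0$,
$$w_A(\sigma)\le2e^{\epsilon\sqrt\ell-\ell^{4/5}|S|}\;n^{-\epsilon_1\rho^0}\;\frac1U\prod_{v\notin V_0}q_v(\sigma_v).\tag{14}$$

For (a), take $V_0=\emptyset$. Then $|S|\ge1$, and (14) gives $w_A(\sigma)\le e^{-\sqrt\ell}\nu_1(\sigma)$.

For (b), take $V_0=\{v_0\}$. The products in (14) sum over all $\sigma$ to at most $rU$. Since $\epsilon_1R=t+\eta$, the total weight in (b) is at most
$$2re^{\epsilon\sqrt\ell+2\epsilon}n^{-t-\eta}+e^{-n}\le n^{-t-\eta/2}.\qquad∎$$

### B.3 Sampling and privacy

**Sampling.** Implement Step 3 of Algorithm 1 with two mutually exclusive branches.

- With probability $(1-\sqrt\eta)w_A(\hat\sigma)$, output $[\hat\sigma]$.
- With probability $\sqrt\eta$, draw $\sigma\sim\nu$. If $[\sigma]\ne[\hat\sigma]$, output $[\sigma]$ with probability $(1-\sqrt\eta)w_A(\sigma)/(\sqrt\eta\,\nu([\sigma]))$.

In all other cases, output $\perp$. The last ratio is at most one by Lemma B.2(a). So Step 3 defines a probability distribution, and this procedure samples it with at most two evaluations of $w_A$.

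**Privacy of the orbits.** Fix the template, and let $A,A'$ differ in the pair $\{u,v\}$. The distances $d_A(\sigma)$ and $d_{A'}(\sigma)$ are both infinite or differ by at most one. Hence $w_A(\sigma)\le e^{\epsilon-2\eta}w_{A'}(\sigma)$, unless the indicator in $w$ holds for $A$ and fails for $A'$.

This exception cannot occur when $t=\infty$. For finite $t$, only the profiles of $u$ and $v$ change, each by $1/\ell$. By Lemma B.2(b), the exceptional orbits have total probability at most $2n^{-t-\eta/2}\le\delta/2$ under $A$.

**Privacy of $\perp$.** Let $Z_A$ be the total weight of all orbits, and let $d_0=\min_\sigma d_A(\sigma)$. Lemma B.2(a) gives $Z_A\le f(d_0)+2e^{-\sqrt\ell}$.

If $d_0<R\ell/2$, a minimizer satisfies the indicator, so $Z_A\ge f(d_0)$. Otherwise $f(d_0)\le e^{-\sqrt\ell}$. In both cases,
$$|Z_A-f(d_0)|\le2e^{-\sqrt\ell}.$$
Since $f$ is $\eta$-Lipschitz, $|Z_A-Z_{A'}|\le2\eta$. On every graph, $\perp$ has probability $1-(1-\sqrt\eta)Z_A\ge\sqrt\eta/2$. Its probabilities under $A$ and $A'$ thus have ratio at most $1+4\sqrt\eta\le e^{\epsilon-2\eta}$.

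**Composition.** We have shown that Step 3 is $(\epsilon-2\eta,\delta/2)$-DP for every admissible template. For a fixed colouring, an edge affects only one estimate, so the scores in Step 2 have sensitivity one. The template is therefore $\eta$-DP [12]. By composition, Algorithm 1 is $(\epsilon-\eta,\delta/2)$-edge DP.

### B.4 Exact recovery

Assume $D_+>1$ and $\epsilon>\epsilon^*(t)$. Constants may now depend on $(\pi,Q)$.

We use [13, Theorem 5.2] in the following form. If a random graph $G$ has independent edges, each of probability $O(\ell/n)$, then its adjacency matrix satisfies $\|G-\mathbb EG\|=O(\sqrt\ell)$ with probability at least $1-1/n$.

**The rounded parameters are admissible.** Round $(\pi,Q)$ entrywise to the grid. For large $n$ the result is a template. We claim it satisfies (1) even with $6\eta$ in place of $5\eta$.

If not, then along a subsequence there are $i\ne j$, $x_n\in\hat K_i$ and $y_n\in\hat K_j$ with
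$$\hat I_i(x_n)+\phi(|x_n-y_n|_1)<1+6\eta.$$
These points are bounded, so we may pass to limits $x\in K_i(1)$ and $y\in K_j(1)$. Put $h=\epsilon|x-y|_1$, which is positive because $D_+>1$.

The linear term of $\phi$ gives $I_i(x)\le1-h$. The second term gives $|x_n-y_n|_1\le R+2\eta$, so $h\le t$. Hence $h\le\min\{t,1\}$ and $\Delta(h)\le h/\epsilon$. This contradicts $\epsilon>\epsilon^*(t)$.

**The selected template is accurate.** Let $M^*=(\ell/n)(Q_{\sigma_u^*\sigma_v^*})$, and let $A^{(c)}$ be the graph of colour $c$. With probability $1-o(1)$, we have $\|JA^{(c)}-M^*\|=O(\ell^{3/5})$ for all $c$. A best rank-$r$ approximation of $JA^{(c)}$ is then within $O(\ell^{3/5})$ of $M^*$ in Frobenius norm.

Lemma B.1(b) turns this approximation into classes $C_1,\dots,C_r$ with $\lesssim n\ell^{-4/5}$ errors. The estimates in Step 1 of Algorithm 1 are
$$\pi^{(c)}_i=\frac{|C_i|}n,\qquad Q^{(c)}_{ij}=\frac{nJA^{(c)}(C_i,C_j)}{\ell|C_i||C_j|},$$
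with arbitrary values if a class is empty. By the spectral bound and the error count, they are within $O(\ell^{-2/5})$ of $(\pi,Q)$, up to relabeling.

The rounded template therefore has score $J$. There are $\ell^{O(1)}$ templates, so one of score zero is selected with probability at most $\ell^{O(1)}e^{-\eta J/2}=o(1)$. After relabeling the true communities, the selected template is thus within $2\ell^{-3/8}$ of $(\pi,Q)$.

**The graph is typical.** With probability $1-o(1)$, we have $\|A-M^*\|=O(\sqrt\ell)$, and all degrees are at most $C\ell$ for a constant $C$.

A binomial variable with mean $\mu$ equals $k$ with probability at most $e^{-\mu}(e\mu/k)^k$. Hence, uniformly over $|x|_1\le C$,
$$\Pr(x_v(A,\sigma^*)=x\mid\sigma_v^*=i)=O(n^{-I_i(x)}).$$
There are $O(\ell^r)$ such profiles. By Markov's inequality, with probability $1-o(1)$,
$$\sum_vn^{I_{\sigma^*_v}(x_v(A,\sigma^*))}\le n^{1+\eta/2}.$$

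On these events, consider any template within $2\ell^{-3/8}$ of $(\pi,Q)$. It satisfies $\|A-M_{\sigma^*}\|=O(\ell^{5/8})\le\lambda/2$. It also satisfies $|\hat I_i-I_i|=O(\ell^{-3/8})\le\eta/2$ on $\{|x|_1\le C\}$. So $A\in\mathcal K_{\sigma^*}$, and the class proportions of $\sigma^*$ are within $\eta^4$ of $\hat\pi$.

Consequently $w_A(\sigma^*)=1$, and Step 3 outputs the true partition with probability at least $1-\sqrt\eta=1-o(1)$.

### B.5 Running time and precision

There are $\ell^{O(1)}$ templates. Checking (1) amounts to convex minimization in fixed dimension. We compute the minimum to accuracy $\eta/2$ and accept at level $1+5.5\eta$. This accepts only admissible templates, and it accepts the rounded template of B.4.

Suppose the class proportions of $\sigma$ are within $\eta^4$ of $\hat\pi$. Then $\mathcal K_\sigma$ contains every $W$ whose off-diagonal entries are within $n^{-2}$ of $M_\sigma$. Indeed, the spectral constraint is immediate, and the profile coordinates in class $i$ are $\hat\mu_{ik}(1+O(\eta^3))$. This gives
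$$\hat I_i(x)\le\sum_k(x_k-\hat\mu_{ik})^2/\hat\mu_{ik}=O(\eta^5).$$
The set $\mathcal C$ likewise contains an explicit ball of radius $n^{-O(1)}$ near the origin. Both sets are bounded and have polynomial-time weak membership tests. The ellipsoid method [14] therefore solves all our convex programs to accuracy $1/n$ in polynomial time.

We evaluate $w_A$ on the lexicographically first member of each orbit, using deterministic $1/n$-approximations of $d_A$ and $\rho_j$. This changes $f(d_A)$ by a factor $1+O(1/n)$. The cutoff test at a vertex still depends only on its label and profile, and it can err only within $1/n$ of $R$. The slack in (12) and in Lemma B.2(b) covers this error.

All nonzero probabilities involved are at least $\exp(-n^{O(1)})$. Polynomially many fair bits thus realize each output probability up to a factor $1+O(1/n)$. The unused budget $\eta$ absorbs these factors. ∎

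## C. Proof of Theorem 3.4 (Near-linear time)

**A fast template.** The privacy of Steps 1–2 does not depend on which estimator is applied to each colour, so we may substitute a faster one.

Let $H=JA^{(c)}$, let $s$ be its $(r+1)$-st singular value, and let $k=2\lceil2\ell\rceil+1$. Let $P$ project onto the range of $H^k\Omega$, where $\Omega$ is an $n\times(r+2)$ standard Gaussian matrix. Theorems 9.2 and 10.6 of [15] give
$$\|(I-P)H\|^k\le\|(I-P)H^k\|,\qquad\mathbb E\|(I-P)H^k\|=O(\sqrt n)\,s^k.$$
By Markov's inequality, $\|H-HP\|\le2s$ with probability at least $1-1/n$. In B.4 we have $s=O(\ell^{3/5})$, so $\|HP-M^*\|_F=O(\ell^{3/5})$. We store the rows of $HP$ in an orthonormal basis of the range of $P$.

In Lemma B.1(b), try only $\lceil\ell\rceil$ random tuples. With constant probability, a tuple contains one row from each class whose squared error is at most twice the class average. Such a tuple gives the same error bound up to a constant. Hence all colours succeed with probability $1-o(1)$, in $n\operatorname{polylog}n$ operations.

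**A shortcut for Step 3.** Apply the iteration (8) to all $r!$ relabelings of the first colour's clustering. For each resulting candidate $\tilde\sigma$, check directly the class proportions and the second constraint of $\mathcal K_{\tilde\sigma}$ at $W=A$. To test the spectral constraint, draw a fresh standard Gaussian vector $g$ and require
$$\|(A-M_{\tilde\sigma})^{k'}g\|_2\le(\lambda/2)^{k'}\|g\|_2,\qquad k'=\lceil(t+4)\log_2n\rceil.$$
The test always passes if $\|A-M_{\tilde\sigma}\|\le\lambda/2$. If this norm exceeds $\lambda$, passing requires $|\langle g,u\rangle|\le2^{-k'}\|g\|_2$ for a top singular vector $u$. That event has probability at most $n^{-t-2}$.

If no candidate passes, run the sampler of B.3. Otherwise, take the first candidate $\tilde\sigma$ that passes, and output $[\tilde\sigma]$ with probability $1-\sqrt\eta$. With the remaining probability, run the sampler up to $n$ times and return its first result other than $[\tilde\sigma]$. If there is no such result, return $\perp$.

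**Analysis.** If the spectral test does not pass falsely, then $w_A(\tilde\sigma)=1$. Step 3 then gives $[\tilde\sigma]$ probability exactly $1-\sqrt\eta$, and the shortcut reproduces its law up to the truncation after $n$ runs.

So for every graph, template and list of candidates, the output law is within total variation distance
$$r!\,n^{-t-2}+(1-\sqrt\eta)^n\le n^{-t-1}$$
of the law in Step 3. Exact recovery is preserved. The additive privacy parameter is at most $\delta/2+(1+e^\epsilon)n^{-t-1}\le\delta$. The worst-case running time remains polynomial.

On the events of B.4, Step 2 of the proof of Lemma B.2 applies with $\sigma^\circ=\sigma^*$, $W^\circ=A$ and $B^\circ=\emptyset$. One candidate therefore equals $\sigma^*$ and passes every test. With probability $1-o(1)$, the graph has $O(n\ell)$ edges and the sampler is never called. The total work is then $n\operatorname{polylog}n$. ∎

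## D. Proof of Corollary 3.5 (The symmetric model)

**The distance.** The minimum of $I_1(x)+\beta(x_1-x_2)$ is $\Lambda(\beta)$, attained at
$$x(\beta)=(ae^{-\beta},be^\beta,b,\dots,b)/r.$$
Hence $x_1-x_2\ge\psi(c)$ on $K_1(c)$.

As $\beta$ goes from $0$ to $\beta_0$, the value $I_1(x(\beta))$ increases continuously and strictly from $0$ to $\Lambda(\beta_0)=\kappa$. So for $c\in[0,1]$, equality $x_1-x_2=\psi(c)$ holds at the point $x(\beta)$ with $I_1(x(\beta))=c$. At this point $x_1\ge\sqrt{ab}/r\ge x_2$.

Now let $x\in K_1(1-h)$ and $y\in K_2(1)$. By symmetry,
$$|x-y|_1\ge(x_1-x_2)+(y_2-y_1)\ge\psi(1-h)+\psi(1).$$
Both inequalities are equalities at the points just described. This proves the formula for $\Delta$.

**Pure DP.** Since $\kappa>1$, we have $\psi(1)>0$. The function $\Lambda(\beta)+\beta\psi(1)$ increases strictly on $[0,\beta_0]$, from $0$ to a value above $1$. Let $\bar\beta$ be the point where it equals $1$. For every $h\in(0,1]$,
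$$\Delta(h)\ge\frac{\Lambda(\bar\beta)-1+h}{\bar\beta}+\psi(1)=\frac h{\bar\beta}.$$
Equality holds at $h=1-I_1(x(\bar\beta))$, which is positive because $I_1(x(\bar\beta))\le\Lambda(\bar\beta)<1$. Thus $\epsilon^*(\infty)=\bar\beta$.

**The bound (2).** For all $\beta>0$, we have $\Delta(h)\ge(2\Lambda(\beta)-2+h)/\beta$. If $\beta_0\le1/h$, taking $\beta=\beta_0$ gives $\Delta(h)\ge2(\kappa-1)h$.

Otherwise take $\beta=1/h<\beta_0$. Then $a-be^\beta\ge a-\sqrt{ab}\ge r\kappa$, so $\Lambda(\beta)\ge\kappa(1-e^{-\beta})$. Therefore
$$\frac{\Delta(h)}h\ge2(\kappa-1)(1-e^{-1/h})+h-2e^{-1/h}\ge\frac{2(\kappa-1)}{1+h},$$
using $e^z\ge2z$ and $e^z\ge1+z$ at $z=1/h$.

In both cases $h/\Delta(h)\le(1+h)/(2(\kappa-1))$. Taking the supremum over $h\le\min\{t,1\}$ proves (2). ∎
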